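# Linear Programming over the Algebraic Numbers in Terms of the Degree of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit complexity of solving a linear program exactly when its coefficients are separately encoded real algebraic numbers. The known bounds are polynomial in the degree of the field generated by all the coefficients, which can be exponential in the input length $N$. We give bounds in terms of the degree of the solution instead. Suppose that some optimal primal–dual pair, or some certificate of infeasibility or unboundedness, lies together with its slacks in a field of degree $D$. Then a deterministic algorithm, told neither the field nor $D$, solves the problem in $N^{O(\log 2D)}$ bit operations. The proof shows that the linear relations among the coefficients over any field of degree $D$ are defined over a field generated by at most $2\log D$ of their conjugates. Unless FPT = W[1], no algorithm that writes its answer over one primitive element is polynomial in $N$ and $D$. If the primal and dual optima are unique and the coefficients are rational combinations of real radicals, we obtain a Las Vegas algorithm that is polynomial in $N$ and in the largest degree of a single coordinate or slack.

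**Key Words.** Linear programming, Algebraic numbers, Bit complexity, Output-sensitive algorithms, Galois theory.

## 1. Introduction

The cost of solving a linear program (LP) with irrational coefficients can be counted in arithmetic operations on real numbers or in operations on bits. The second count is available when the coefficients are algebraic, because a real algebraic number is specified by its minimal polynomial and an isolating interval. One arithmetic operation on such encodings takes polynomial time. A long sequence of operations need not, since degrees multiply: the sum of the square roots of $n$ distinct primes has degree $2^n$.

Adler and Beling [1] extended Khachiyan's theorem [14] to algebraic coefficients. Their bound is polynomial in the dimension of the problem, the size of its coefficients, and the degree of the field that the coefficients generate. They worked in the real-number model and outlined a version in the bit model, which was carried out by Beling [3]. For coefficients that are radicals or roots of unrelated polynomials, their estimate of the field degree is the product of the individual degrees [1, Examples 4.3–4.5]. This estimate is often attained, and the running time is then exponential in the length of the input.

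In the real-number model the degree is no longer needed, as a strongly polynomial algorithm for arbitrary real data has recently been given [21] (see also [17]). This does not settle the bit complexity, because the comparisons made by that algorithm take place in the same large field. In fact, a polynomial bit bound with no further parameter would decide the sign of a sum of square roots. The best upper bounds we know for that problem lie in the counting hierarchy [19].

Adler and Beling explain the role of the field degree by observing that it bounds the degree of the solution. An algorithm that prints a solution explicitly must certainly pay for the degree of that solution. However, the solution may have very small degree when the field is enormous. It is natural to ask whether the smaller quantity is the one that governs the complexity.

We show that it is, up to a quasi-polynomial bound. By a *certificate* we mean an optimal primal–dual pair or the usual proof of infeasibility or unboundedness. Let $N$ be the input length, and suppose that some certificate and its slacks lie in a field of degree $D$. We find a certificate in time $N^{O(\log 2D)}$ (Theorem 3.1). No assumption is made about degeneracy, conditioning, or Galois groups. The slacks may be left out of the field if we pay an extra factor. That factor is polynomial in the number of bits needed to bound the certificate from above and its nonzero slacks from below. In particular, the running time is quasi-polynomial in the length of the input and of the shortest answer, where an answer lists a certificate over one primitive element and lists its slacks separately. We know of no earlier bound of this kind. For answers written over one primitive element, a bound polynomial in $N$ and $D$ would imply FPT = W[1] (Theorem 3.2).

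A polynomial bound does hold in an important case. Suppose the primal and dual optima are unique, and the coefficients are rational combinations of real radicals, as in Example 4.3 of [1]. Then a Las Vegas algorithm finds the optima in expected time polynomial in $N$ and in the largest degree of a *single* coordinate or slack (Theorem 4.1 and Corollary 4.1). The same holds for cosines of rational multiples of $\pi$, and for any numbers whose degrees multiply to the degree of the field they generate.

The main new tool is Proposition 3.1. A large field can have exponentially many subfields of degree two, so we cannot search for the field of the solution among all small subfields. We show that, for the purpose of solving linear equations, any field of degree $D$ can be replaced by one built from at most $2\log D$ conjugates of the input numbers.

Several ingredients are taken from earlier work. Rational linear relations can be found in polynomial time among radicals, by Blömer [4], and among the roots of a polynomial, by Combot [8]. Girstmair [9] studies such relations through the action of the Galois group. We give a short proof of the version we need. The halving step in Proposition 3.1 is familiar from the study of witness sets [15]. Section 4 uses evaluation at a random conjugate, an idea of Chen and Kao [7] and Blömer [5], and the reconstruction algorithm of Kannan, Lenstra, and Lovász [12].

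Section 2 collects the algebra we use. Section 3 proves the quasi-polynomial bound and the hardness result. Section 4 treats input models that admit polynomial bounds, and Section 5 contains some remarks on the limits of the results.

## 2. Algebraic Preliminaries

All fields are subfields of $\mathbb C$, logarithms are to base 2, and time is measured in bit operations.

DEFINITION. The *encoding* of an algebraic number has two parts. The first is its minimal polynomial, scaled to have coprime integer coefficients and written with all its coefficients. The second is a rational interval or rectangle that isolates the number from the other roots. A real vector $z$ is in *common-field form* if we are given the encoding of a real number $\theta$ and the rational coordinates of each $z_j$ in the basis $1,\theta,\dots,\theta^{\deg\theta-1}$.

Thus the length of an encoding is at least the degree of the number. We rely on the following standard algorithms.

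PROPOSITION 2.1. *The following tasks take time polynomial in the length of the data and in the parameters mentioned.*

(i) *Encode the roots of an integer polynomial. Approximate an algebraic number to $p$ bits. Encode its real and imaginary parts. Encode the value of a densely written rational polynomial at two algebraic numbers.*

(ii) *Given $\theta$, perform Gaussian elimination over $\mathbb Q(\theta)$, and find the minimal polynomial over $\mathbb Q(\theta)$ of a given algebraic number.*

(iii) *Given real algebraic numbers $\gamma_1,\dots,\gamma_r$ whose degrees have product $P$, encode a generator of $\mathbb Q(\gamma_1,\dots,\gamma_r)$.*

(iv) *Recover the minimal polynomial of a complex algebraic number, known to have degree at most $e$ and coefficients of at most $h$ bits, from an approximation to a number of bits polynomial in $e$ and $h$.*

See [16] and [18] for (i)–(iii), and [12] for (iv). In (iii) the generator can be taken to be $\sum_i c^i\gamma_i$ for a positive integer $c\le rP^2$. It is an eigenvalue of a Kronecker sum of scaled companion matrices, which has order $P$.

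The next statement is a standard form of Liouville's inequality. What matters for us is that it involves only the degree of the quotient.

PROPOSITION 2.2. *Let $\delta\ne0$ and $\delta'$ be algebraic integers whose conjugates have magnitude at most $2^L$. Suppose $\beta=\delta'/\delta$ has degree at most $e$. Then the coefficients of its minimal polynomial have magnitude at most $2^{e(L+1)}$. If $\beta\neq0$, then $2^{-eL}\le|\beta|\le 2^{eL}$.*

PROOF. Let $f$ be the minimal polynomial, of degree $e_0\le e$. Let $\sigma$ range over the $r$ embeddings of $\mathbb Q(\delta,\delta')$. The polynomial $\prod_\sigma(\sigma(\delta)t-\sigma(\delta'))$ has integer coefficients and equals $\kappa f^{r/e_0}$. By Gauss's lemma, $\kappa$ is a nonzero integer. The Mahler measure $\mathcal M$ is multiplicative, so

$$\mathcal M(f)^{r/e_0}\le\prod_\sigma\max(|\sigma\delta|,|\sigma\delta'|)\le 2^{rL}.$$

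Hence $\mathcal M(f)\le 2^{eL}$. The coefficients of $f$ have magnitude at most $2^{e_0}\mathcal M(f)$. Each nonzero root of $f$, and its reciprocal, has magnitude at most $\mathcal M(f)$. ∎

We also use a special case of a theorem of Mordell [20].

PROPOSITION 2.3. *Let $b_1,\dots,b_r>1$ be pairwise coprime integers, none of them a perfect power. Their positive $l$th roots generate a field of degree $l^r$.*

We now turn to linear relations.

DEFINITION. For a number field $F$ and an algebraic number $\beta$, let $\tau_F(\beta)\in F$ be the mean of the conjugates of $\beta$ over $F$.

If $E$ is a finite Galois extension of $\mathbb Q$ containing $F$ and $\beta$, then $\tau_F(\beta)$ is the mean of $\sigma\beta$ over $\sigma\in\mathrm{Gal}(E/F)$. It follows that $\tau_F$ is $F$-linear, and that $\tau_F\circ\tau_{F'}=\tau_F$ when $F\subseteq F'$.

DEFINITION. Let $\alpha_1,\dots,\alpha_\nu$ be real algebraic numbers of degrees $d_1,\dots,d_\nu$, and let $F$ be a real number field. The *relation space* $\mathcal R(F)\subseteq\mathbb R^\nu$ is the real span of

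$$\Big\{\lambda\in F^\nu:\ \sum_j\lambda_j\alpha_j=0\Big\}.$$

The *trace matrix* $T_F$ has a row for each pair $(k,a)$ with $1\le k\le\nu$ and $0\le a<d_k$. The entry in column $j$ of this row is $\tau_F(\alpha_k^a\alpha_j)$.

Every $\lambda\in\mathcal R(F)$ satisfies $\sum_j\lambda_j\alpha_j=0$. Each entry of $T_F$ involves only two of the $\alpha_j$, and can be read from a minimal polynomial over $F$. Hence $T_F$ is computable in time polynomial in the encodings of the $\alpha_j$ and of a generator of $F$. These pairwise data determine all the relations.

PROPOSITION 2.4. *For $\lambda\in F^\nu$ we have $\sum_j\lambda_j\alpha_j=0$ if and only if $T_F\lambda=0$. Consequently, $\mathcal R(F)=\{\lambda\in\mathbb R^\nu:T_F\lambda=0\}$.*

PROOF. Put $u=\sum_j\lambda_j\alpha_j$. The entries of $T_F\lambda$ are the numbers $\tau_F(\alpha_k^au)$, which vanish if $u=0$.

Conversely, suppose that they vanish. Put $F_k=F(\alpha_k)$ and $v_k=\tau_{F_k}(u)$. The powers $\alpha_k^a$ span $F_k$ over $F$, so

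$$\tau_F(\gamma v_k)=\tau_F(\tau_{F_k}(\gamma u))=\tau_F(\gamma u)=0\qquad\text{for all }\gamma\in F_k.$$

If $v_k\ne0$, the choice $\gamma=1/v_k$ is a contradiction. Thus $v_k=0$.

Let $E$ be a finite Galois extension of $\mathbb Q$ containing $F$ and the $\alpha_j$, with group $G$. On $E$ define

$$\langle\beta,\gamma\rangle=\frac1{|G|}\sum_{\sigma\in G}\sigma(\beta)\,\overline{\sigma(\gamma)}.$$

This form is $\mathbb Q$-bilinear and $G$-invariant. For $\gamma\in F_k$ and $\rho\in\mathrm{Gal}(E/F_k)$, invariance gives $\langle\rho u,\gamma\rangle=\langle u,\gamma\rangle$. Averaging over $\rho$, we get $\langle u,\gamma\rangle=\langle v_k,\gamma\rangle=0$. Since $\lambda_k\alpha_k\in F_k$, it follows that

$$\langle u,u\rangle=\sum_k\langle u,\lambda_k\alpha_k\rangle=0.$$

The left side is the mean of $|\sigma u|^2$, so $u=0$.

The last assertion holds because the real kernel of a matrix over $F$ has a basis in $F^\nu$. ∎

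## 3. Linear Programming and the Degree of the Solution

We consider the problem

$$\text{(P)}\qquad \max\ c^Tx\quad\text{subject to}\quad Ax\le b,$$

where $A$ is an $m\times n$ matrix. The input consists of:

(i) encodings of real algebraic numbers $\alpha_1=1,\alpha_2,\dots,\alpha_\nu$;

(ii) for each entry of $A$, $b$, and $c$, its expression as a rational linear combination of the $\alpha_j$.

This includes the case in which every entry has its own minimal polynomial. We write $N\ge2$ for the input length, $d$ for the largest $d_j$, and $\Omega$ for the set of all conjugates of the $\alpha_j$. Each of $m$, $n$, $\nu$, $d$, and $|\Omega|$ is at most $N$.

By duality [22], exactly one of the following systems is solvable:

- *Optimality:* $Ax\le b,\ \ y\ge0,\ \ A^Ty=c,\ \ c^Tx=b^Ty$.
- *Infeasibility:* $y\ge0,\ \ A^Ty=0,\ \ b^Ty\le-1$.
- *Unboundedness:* $Ax\le b,\ \ Ax'\le0,\ \ c^Tx'\ge1$.

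A solution of that system is a *certificate* for (P). After equations are written as pairs of inequalities, each system has the form $Mz\le g$, with input of the same type and of length polynomial in $N$.

DEFINITION. Let $z$ solve $Mz\le g$, with slacks $s_i(z)=g_i-M_iz$. The *precision* $\Lambda(z)$ is the least integer $\Lambda\geq1$ such that $\|z\|_\infty\le2^\Lambda$ and every nonzero slack is at least $2^{-\Lambda}$. If $z$ is algebraic, its *degree* $\deg(z)$ is the degree of the field generated by its coordinates. Its *full degree* $\deg^+(z)$ is the degree of the field generated by its coordinates and slacks.

A solvable system has a solution in the field generated by its coefficients. Hence some certificate has full degree no larger than the degree used in [1].

Our plan has three parts. We first reduce the unknown field of a certificate to a short list of candidates. We then show how to search for a solution over one candidate. Finally, we bound the precision in terms of the full degree.

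For $\Pi\subseteq\Omega$, let $F_\Pi$ be the real field generated by the real and imaginary parts of the members of $\Pi$.

PROPOSITION 3.1. *Let $F$ be any real number field of degree at most $D$. There is a set $\Pi\subseteq\Omega$ with $|\Pi|\le2\log D$ such that the entries of $T_F$ lie in $\mathbb Q(\Pi)$, and*

$$\mathcal R(F)\subseteq\mathcal R(F_\Pi).$$

PROOF. Let $E$ be a finite Galois extension of $\mathbb Q$ containing $F$ and $\Omega$. Put $G=\mathrm{Gal}(E/\mathbb Q)$ and $H=\mathrm{Gal}(E/F)$, so that $H$ has index at most $D$.

For a pair $p\in\Omega^2$, let $\chi(p)$ be its $H$-orbit. We regard $\chi$ as a coloring of the pairs, and consider the family of colorings

$$\chi_\sigma=\chi\circ\sigma\qquad(\sigma\in G).$$

Since $\chi_{h\sigma}=\chi_\sigma$ for $h\in H$, this family has at most $D$ distinct members.

As long as two or more members remain, choose a pair on which they do not all agree. Among the colors they assign to this pair, take one that occurs least often, and discard the members that assign a different color. At least one member survives, and at most half do. After $r\le\log D$ steps we have pairs $p_1,\dots,p_r$ and a single survivor $\chi_\rho$. It is the only member of the original family that takes its values on $p_1,\dots,p_r$.

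Let $\Pi$ consist of the entries of the pairs $\rho p_1,\dots,\rho p_r$. Suppose $\sigma\in G$ fixes every member of $\Pi$. Then

$$\chi_{\sigma\rho}(p_i)=\chi(\sigma\rho p_i)=\chi(\rho p_i)=\chi_\rho(p_i)\qquad(i=1,\dots,r).$$

Therefore $\chi_{\sigma\rho}=\chi_\rho$, and so $\chi\circ\sigma=\chi$. In other words, $\sigma$ maps every $H$-orbit of pairs onto itself.

The entry $\tau_F(\alpha_k^a\alpha_j)$ is the mean of $\omega^a\omega'$ as $(\omega,\omega')$ runs through the $H$-orbit of $(\alpha_k,\alpha_j)$. It is thus fixed by every such $\sigma$, and by Galois theory it lies in $\mathbb Q(\Pi)$. It also lies in $F$, so it is real. Writing it as a rational polynomial in the members of $\Pi$ and taking real parts, we see that it lies in $F_\Pi$.

By Proposition 2.4, $\mathcal R(F)$ is the kernel of $T_F$. It therefore has a basis with coordinates in $F_\Pi$. Each basis vector satisfies $\sum_j\lambda_j\alpha_j=0$, and so belongs to $\mathcal R(F_\Pi)$. ∎

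The field $F_\Pi$ need not contain $F$. For this reason the next proposition allows the solution in its hypothesis to be an arbitrary real point.

In the next two propositions, $m$, $n$, and $N$ refer to the system $Mz\le g$. Collecting terms, we write

$$s_i(z)=\sum_{j=1}^{\nu}\lambda_{ij}(z)\,\alpha_j,$$

where $\lambda_i(z)=(\lambda_{i1}(z),\dots,\lambda_{i\nu}(z))$ is an affine function of $z$ with rational coefficients taken from the input. If $\lambda_i(z)\in\mathcal R(F)$, then $s_i(z)=0$. The converse holds for $z\in F^n$.

PROPOSITION 3.2. *There is an algorithm that, given $Mz\le g$, a real field $F=\mathbb Q(\theta)$, and an integer $\Lambda\ge1$, either returns a solution in $F^n$ or reports failure. Its running time is polynomial in $N$, $\Lambda$, and the encoding length of $\theta$. It does not fail if there is a real solution $z^*$ such that $\Lambda(z^*)\le\Lambda$ and $\lambda_i(z^*)\in\mathcal R(F)$ for every row $i$ that is tight at $z^*$.*

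PROOF. As in the usual search for the implicit equations of a polyhedron [10], we maintain a set $J$ of rows that are required to be tight. Initially $J$ is empty. Put $\eta=2^{-\Lambda}/(8m)$, and repeat the following steps.

*Step 1.* Solve the equations $T_F\lambda_i(z)=0$, $i\in J$, by elimination over $F$. Fail if they are inconsistent. Otherwise write their real solutions as $z(t)=z^0+Zt$, where $z^0$ and $Z$ have entries in $F$ and $t$ consists of the free coordinates of $z$. If $J$ contains every row, return $z^0$.

*Step 2.* For each $i\notin J$, compute a rational affine function $\tilde s_i(t)$ that differs from $s_i(z(t))$ by at most $\eta$ on the cube $\|t\|_\infty\le2^\Lambda$. Let

$$Q=\{t:\ \|t\|_\infty\le2^\Lambda,\ \ \tilde s_i(t)\ge-\eta\ \text{ for all } i\notin J\}.$$

Fail if $Q$ is empty. Otherwise use rational linear programming to find, for each $i\notin J$, a rational point $t^i$ maximizing $\tilde s_i$ over $Q$.

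*Step 3.* If $\tilde s_i(t^i)<2^{-\Lambda-1}$ for some $i\notin J$, add one such $i$ to $J$ and go to Step 1. Otherwise return $z(\bar t)$, where $\bar t$ is the mean of the points $t^i$.

Any returned point lies in $F^n$, and by Proposition 2.4 its slacks in $J$ are zero. If it is returned in Step 3, then for $i\notin J$ we have

$$\tilde s_i(\bar t)\ge\frac{2^{-\Lambda-1}}{m}-\eta=3\eta.$$

The true slack is at least $2\eta>0$. Thus the point is a solution.

Now suppose $z^*$ is as stated. We show by induction that every row in $J$ is tight at $z^*$. If this holds at the start of a round, then $z^*$ satisfies the equations of Step 1. Hence $z^*=z(t^*)$ for some $t^*$, and $t^*\in Q$. The algorithm therefore does not fail in this round. A row $i$ added in Step 3 satisfies

$$s_i(z^*)\le\tilde s_i(t^i)+\eta<2^{-\Lambda}.$$

Since $\Lambda(z^*)\le\Lambda$, this slack is zero, which completes the induction.

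There are at most $m+1$ rounds. Each starts from the original data and $T_F$, so the lengths of numbers do not accumulate. Each coefficient of $s_i(z(t))$ is a sum of polynomially many products of an $\alpha_j$ with an element of $F$ of polynomial length. We approximate it term by term to within $\eta2^{-\Lambda}/(n+1)$. All steps thus take polynomial time. ∎

PROPOSITION 3.3. *If $Mz\le g$ has a solution of full degree at most $D$, then it has a solution of degree at most $D$ and precision at most $D\,N^{O(1)}$.*

PROOF. Let $F$ be generated by the given solution and its slacks. Let $e_1$ be the first unit vector, and recall that $\alpha_1=1$. Consider the system

$$T_F\big(\lambda_i(z'-z'')-u_ie_1\big)=0\quad(i=1,\dots,m),\qquad z',z'',u\ge0.$$

By Proposition 2.4 it is solvable, and each of its solutions satisfies $s_i(z'-z'')=u_i\geq 0$. Take a basic feasible solution. Its coordinates lie in $F$. Each nonzero coordinate is, up to sign, a quotient of two subdeterminants of equal order of the augmented matrix.

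Let $q_0$ be the product of all denominators in the input and all leading coefficients of the minimal polynomials. For $\omega\in\Omega$, the number $q_0\omega$ is an algebraic integer of magnitude $2^{O(N)}$. Each entry of $T_F$, and each conjugate of such an entry, is a mean of at most $d^2$ products, each of at most $d$ members of $\Omega$.

Multiplying the augmented matrix by $(d^2)!\,q_0^{d+1}$ therefore makes its entries algebraic integers whose conjugates have magnitude at most $2^{N^{O(1)}}$. The same is then true of its subdeterminants. By Proposition 2.2, the nonzero coordinates of $(z',z'',u)$ lie between $2^{-DL}$ and $2^{DL}$, where $L=N^{O(1)}$. The point $z'-z''$ has the required properties. ∎

We can now prove our main result.

THEOREM 3.1. *A deterministic algorithm finds a certificate in common-field form for every instance of* (P). *For every algebraic certificate $z$ of the instance, its running time is at most*

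$$N^{O(\log(2\deg(z)))}\,\Lambda(z)^{O(1)},$$

*and also at most*

$$N^{O(\log(2\deg^+(z)))}.$$

*The implied constants are absolute, and the algorithm is given no information about $z$.*

PROOF. For an integer $k\ge0$ and a power of two $\Lambda$, define the task $(k,\Lambda)$ as follows. For every $\Pi\subseteq\Omega$ with $|\Pi|\le k$, compute a generator of $F_\Pi$. Then apply Proposition 3.2, with this field and this $\Lambda$, to each of the three certificate systems.

The real and imaginary parts of a member of $\Omega$ have degrees at most $d^2$ and $2d^2$. Hence the product of the degrees of the generators of $F_\Pi$ is at most $(2d^4)^k$. There are at most $(N+1)^k$ sets $\Pi$. By Propositions 2.1 and 3.2, the task takes time $W^{O(1)}$, where $W=N^{k+1}\Lambda$.

We perform the tasks in increasing order of $W$ and stop when a solution is returned. Any returned solution is a certificate.

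Let $z$ be an algebraic certificate, and let $F$ be generated by its coordinates. For every row $i$ tight at $z$ we have $\lambda_i(z)\in\mathcal R(F)$. By Proposition 3.1, all these vectors lie in $\mathcal R(F_\Pi)$ for one set $\Pi$ with $|\Pi|\le2\log\deg(z)$. By Proposition 3.2, some task with

$$W\le W^*=2N^{1+2\log\deg(z)}\Lambda(z)$$

succeeds. At most $(1+\log W^*)^2$ tasks have $W\le W^*$. This proves the first bound.

For the second, put $D=\deg^+(z)$ and apply the first bound to the certificate supplied by Proposition 3.3. The factor $(DN)^{O(1)}$ is absorbed in $N^{O(\log2D)}$. ∎

If a bound $D\ge\deg(z)$ is supplied, we may omit the tasks with $k>2\log D$. The time bounds for $z$ remain valid, and the output has degree at most $D^{2+8\log d}$. When the $\alpha_j$ are square roots of integers, this is at most $D^{10}$.

COROLLARY 3.1. *Suppose some certificate in common-field form, together with separate encodings of its slacks, occupies $\ell\geq2$ bits. Then the algorithm runs in time $N^{O(\log\ell)}$.*

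PROOF. The certificate has degree at most $\ell$. Cauchy's bounds on the roots of an integer polynomial show that its precision is $O(\ell^2)$. ∎

Some search appears to be unavoidable, because finding a solution of small degree contains a covering problem. Recall that a set of vertices *dominates* a graph if it meets every closed neighborhood.

THEOREM 3.2. (i) *Fix $C\geq1$. Suppose an algorithm, given an instance whose $\alpha_j$ are square roots of integers and a bound $D$ on the full degree of some certificate, finds a certificate of degree at most $D^C$ in time $T(D)N^{h(\log D)}$, where $h\ge1$. Then, given $k$ and a graph on $v$ vertices that has a dominating set of size $k$, one can find a dominating set of size at most $Ck$ in time $T(2^k)v^{O(h(k))}$.*

(ii) *Unless* FPT = W[1], *no algorithm finds a certificate in common-field form in time polynomial in $N$ and the least full degree of a certificate. This holds even when the $\alpha_j$ other than $1$ are real roots of primes.*

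PROOF. Let $p_1,\dots,p_v$ be the first $v$ primes, let $l\ge2$, and let $\Gamma_j$ be the closed neighborhood of vertex $j$. Take the zero objective and the constraints

$$u_i\ge0,\qquad w_i=p_i^{1/l}u_i\quad(1\le i\le v),\qquad \sum_{i\in\Gamma_j}u_i\ge1\quad(1\le j\le v).$$

The input length is polynomial in $v$ and $l$. The indicator vector of a dominating set of size $k$, with zero dual variables, gives a certificate of full degree at most $l^k$.

Conversely, let $U$ be the support of $u$ in any algebraic certificate. Then $U$ is a dominating set. The field of the certificate contains $w_i/u_i=p_i^{1/l}$ for every $i\in U$. By Proposition 2.3, the certificate has degree at least $l^{|U|}$.

Statement (i) follows on taking $l=2$ and $D=2^k$.

For (ii), take $l=\max(2,\lceil v^{1/k}\rceil)$, so that $\max(2^k,v)\le l^k\le2^kv$. If a dominating set of size $k$ exists, the supposed algorithm stops within $(2^kv)^\kappa$ steps for a constant $\kappa$. The degree of its output is at most its running time, and hence at most $l^{2\kappa k}$. Thus $|U|\le2\kappa k$. This is a constant-factor approximation in time $2^{O(k)}v^{O(1)}$. Chen and Lin [6] proved that a constant-factor approximation in time $T(k)v^{O(1)}$, for any computable $T$, implies FPT = W[1]; see also [13]. ∎

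## 4. Polynomial Bounds for Other Input Models

The instances in Theorem 3.2 have many optimal solutions, and the difficulty is to choose one of small degree. In this section we assume that (P) has a unique optimal solution $x^*$ and that its dual has a unique optimal solution $y^*$. We also allow each coordinate of the output to be encoded separately.

Put $s^*=b-Ax^*$, and let $e^*$ be the largest degree of a single coordinate of $x^*$, $y^*$, or $s^*$. This number can be exponentially smaller than the degree of the certificate, as happens when the coordinates are square roots of distinct primes.

By strict complementarity [22], the support $B$ of $y^*$ is exactly the set of rows tight at $x^*$. A dependence among the columns of $A_B$ would allow $x^*$ to be perturbed, and a dependence among its rows would allow $y^*$ to be perturbed. Hence $A_B$ is square and nonsingular.

Let $K=\mathbb Q(\alpha_1,\dots,\alpha_\nu)$ and $\Delta=[K:\mathbb Q]$. We cannot simply solve $A_Bx=b_B$ numerically. The available lower bound on $|\det A_B|$ is exponentially small in $\Delta$ [1, Proposition 3.2], even when $x^*$ is rational. We solve a conjugate system instead.

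DEFINITION. A *sampler with loss $\iota$* is a randomized polynomial-time procedure that outputs a tuple $(\omega_1,\dots,\omega_\nu)$ in which $\omega_j$ is a conjugate of $\alpha_j$. For each embedding $\sigma$ of $K$ in $\mathbb C$, it must output $(\sigma\alpha_1,\dots,\sigma\alpha_\nu)$ with probability at least $1/(\iota\Delta)$.

THEOREM 4.1. *Suppose the primal and dual optima of* (P) *exist and are unique, and a sampler with loss $\iota$ is available. Then a Las Vegas algorithm finds the encodings of all coordinates of $x^*$ and $y^*$ in expected time polynomial in $N$, $e^*$, and $\iota$. It need not be told $e^*$ or $\iota$.*

PROOF. With $q_0$ as in Proposition 3.3, put $q=q_0^2$. Every subdeterminant of

$$q\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$$

is an algebraic integer. Compute an integer $L=N^{O(1)}$ such that each subdeterminant has magnitude at most $2^L/q$, even after the $\alpha_j$ are replaced by arbitrary conjugates.

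Put $\delta=\det(qA_B)$. By Cramer's rule, each nonzero coordinate of $x^*$, $y^*$, and $s^*$ is, up to sign, a subdeterminant divided by $\delta$ or by $q\delta$. Proposition 2.2 therefore applies to it.

We describe a trial with parameter $e$, and put $\Lambda=eL$. The trial is abandoned if a step cannot be completed within its polynomial time bound. In explaining Steps 1–3 we assume $e\ge e^*$. The nonzero coordinates just mentioned then have magnitudes between $2^{-\Lambda}$ and $2^\Lambda$.

*Step 1: find the basis.* Put $\eta=2^{-3\Lambda}/(4(m+n+1))$. On the box $\|x\|_\infty\le2^\Lambda$, $0\le y_i\le2^\Lambda$, approximate the affine functions in

$$Ax\le b,\qquad A^Ty=c,\qquad b^Ty\le c^Tx$$

to within $\eta$ by rational ones, and relax each constraint by $\eta$. The resulting rational polytope $Q$ contains $(x^*,y^*)$. Its points violate the true constraints by at most $2\eta$. For $(x,y)\in Q$, we have

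$$y^Ts^*=(b^Ty-c^Tx)+(c-A^Ty)^Tx^*-(y^*)^T(b-Ax)\le2\eta(m+n+1)2^\Lambda.$$

If $i\notin B$, then $s_i^*\geq 2^{-\Lambda}$, and so $y_i\le2^{-\Lambda-1}$. If $i\in B$, then $y_i^*\ge2^{-\Lambda}$. Hence rational linear programming finds

$$B=\{i:\ \max\nolimits_Q y_i\ge2^{-\Lambda}\}.$$

*Step 2: find the minimal polynomials.* Draw a tuple $\omega$ from the sampler, and substitute it for $\alpha$ to obtain $A_B(\omega)$, $b_B(\omega)$, and $c(\omega)$. Approximate $\det(qA_B(\omega))$ to within $2^{-L-2}$. Abandon the trial if the approximation has magnitude below $2^{-L-1}$.

Otherwise the determinant has magnitude at least $2^{-L-2}$. We can then solve

$$A_B(\omega)x=b_B(\omega),\qquad A_B(\omega)^Ty_B=c(\omega)$$

to any polynomial number of bits in polynomial time. Apply Proposition 2.1(iv) to each coordinate, with degree bound $e$ and coefficient bound $2^{e(L+1)}$.

The product of the $\Delta$ numbers $|\sigma\delta|$ is a positive integer, and each is at most $2^L$. Hence at least half of them are at least $2^{-L}$. With probability at least $1/(2\iota)$, the sampler returns $\sigma\alpha$ for one of these embeddings. In that event the solutions are $\sigma x^*$ and $\sigma y_B^*$, and we obtain the minimal polynomials of the coordinates of $x^*$ and $y_B^*$.

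*Step 3: choose the roots.* Let $\rho_{j1},\rho_{j2},\dots$ be the real roots of the polynomial found for $x_j^*$. Substitute

$$x_j=\sum_k\mu_{jk}\rho_{jk}$$

in $A_Bx=b_B$, with rational unknowns $\mu_{jk}$. Each equation becomes a rational linear relation among the polynomially many numbers $\alpha_l$ and $\alpha_l\rho_{jk}$. Proposition 2.4, applied to this list with $F=\mathbb Q$, converts these equations into an equivalent rational linear system for $\mu$.

This system is solvable, since we may put weight one on each correct root. Because $A_B$ is nonsingular, *every* rational solution represents $x^*$. Compute one solution. Then approximate $\sum_k\mu_{jk}\rho_{jk}$ closely enough to identify which root it equals. The standard root-separation bound for a single polynomial shows that polynomially many bits suffice. Treat $y_B^*$ in the same way, and put $y_i=0$ for $i\notin B$.

*Step 4: verify.* For the chosen roots, check $A_Bx=b_B$ and $A_B^Ty_B=c$ exactly by Proposition 2.4. Check that $y_B>0$. Approximate each slack outside $B$ to within $2^{-\Lambda-2}$, and check that the approximation is at least $2^{-\Lambda-1}$. If all checks pass, output $(x,y)$.

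Whatever the value of $e$ and the tuple drawn, a pair that passes Step 4 is feasible and complementary. It is therefore the optimal pair. A trial takes time polynomial in $N$ and $e$, and for $e\ge e^*$ it succeeds with probability at least $1/(2\iota)$.

Run independent trials with $e=1,2,3,\dots$. The probability that more than $e^*+j$ trials are needed is at most $(1-1/(2\iota))^j$. The expected total time is thus polynomial in $N$, $e^*$, and $\iota$. ∎

It remains to construct samplers. Using fair coins, we can choose among $R$ possibilities in time polynomial in $\log R$ so that each has probability at least $1/(2R)$. We call such a choice *nearly uniform*.

EXAMPLE 4.1. Suppose that only the encodings of the $\alpha_j$ are known. Choose nearly uniformly among all $\prod_jd_j$ tuples of conjugates. This is a sampler with loss $2\prod_jd_j/\Delta$. In particular, the loss is 2 when $\Delta=\prod_jd_j$, the case in which the field is as large as the individual degrees permit.

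EXAMPLE 4.2. Suppose $\alpha_j$ is the positive $l_j$th root of a positive integer $a_j$, where $a_j$ is given in binary and $l_j$ in unary. We follow Blömer [5].

By factor refinement [2] and extraction of integer roots, compute pairwise coprime integers $b_1,\dots,b_r>1$, none a perfect power, such that $a_j=\prod_i b_i^{f_{ij}}$. Put $l=\prod_jl_j$. The field generated by the numbers $b_i^{1/l}$ contains $K$, and by Proposition 2.3 it has degree $l^r$. Its embeddings are therefore given by all choices

$$b_i^{1/l}\mapsto \exp(2\pi\sqrt{-1}\,u_i/l)\,b_i^{1/l},\qquad u\in(\mathbb Z/l\mathbb Z)^r.$$

Each embedding of $K$ has the same number of extensions. Choosing $u$ nearly uniformly and returning

$$\omega_j=\exp\Big(2\pi\sqrt{-1}\,\sum_iu_if_{ij}/l_j\Big)\,\alpha_j$$

gives a sampler with loss 2. The large field is never constructed, and $l$ has only polynomially many bits.

EXAMPLE 4.3. Suppose $\alpha_j=\cos(2\pi k_j/p_j)$, where the integers $k_j$ and $p_j$ are given in unary. Let $P$ be the least common multiple of the $p_j$, which may be exponentially large. Its factorization is known, so the Chinese remainder theorem lets us choose a unit $u$ modulo $P$ nearly uniformly. The units index the embeddings of the $P$th cyclotomic field, which contains $K$. Returning $\omega_j=\cos(2\pi uk_j/p_j)$ gives a sampler with loss 2.

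COROLLARY 4.1. *Suppose the primal and dual optima of* (P) *exist and are unique. Suppose also that the input is as in Example 4.2 or Example 4.3, or that $\Delta=\prod_jd_j$. Then a Las Vegas algorithm finds the optima in expected time polynomial in $N$ and $e^*$. In particular, the expected time is polynomial in the combined length of the input and of the separate encodings of the optimal coordinates and slacks.*

## 5. Remarks

1\. We have not shown that linear programming over the algebraic numbers is polynomial in $N$ alone. If every certificate has exponential degree, Theorem 3.1 gives no improvement on [3]. In that case, however, no algorithm can print a certificate in common-field form quickly. The two algorithms can be run side by side to obtain the better bound.

2\. The precision factor in the first bound of Theorem 3.1 cannot be deleted without solving the sum-of-square-roots problem. Put $\gamma=\sum_j\sqrt{a_j}-k$, and maximize $0$ subject to $0\cdot x\le\gamma$. This problem has a rational certificate whatever the sign of $\gamma$, and the type of the certificate tells us whether $\gamma\ge0$.

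3\. A deterministic polynomial bound faces a second obstacle, even for deciding whether linear equations are solvable. Take an $n\times n$ matrix of rational linear forms in indeterminates $t_i$. In the manner of [7], substitute $t_i=p_i^{1/(n+1)}$ for distinct primes $p_i$, and call the result $A$. By Proposition 2.3, the system $AX=I$ is solvable exactly when the symbolic determinant is not identically zero. A deterministic polynomial algorithm for that question would imply circuit lower bounds [11].

4\. By Theorem 3.2(i), lowering the exponent to $o(\log D)$, while keeping the output degree polynomial in $D$, would give a constant-factor approximation for dominating set in time $T(k)v^{o(k)}$. Such an approximation contradicts the exponential time hypothesis [13]. We have stated the result as a reduction because a recent preprint [23] announces a refutation of the counting version of that hypothesis, which would refute the hypothesis itself.

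5\. We do not know whether the conclusion of Corollary 4.1 holds for all algebraic inputs with unique optima. A sampler with polynomial loss for arbitrary lists of algebraic numbers would suffice. For such inputs, Proposition 2.2 and Theorem 3.1 give the deterministic bound $N^{O(\log2D)}(e^*)^{O(1)}$, where $D$ is the degree of $(x^*,y^*)$.

## References

[1] I. Adler and P. A. Beling, Polynomial Algorithms for Linear Programming over the Algebraic Numbers, *Algorithmica* **12** (1994), 436–457.

[2] E. Bach, J. Driscoll, and J. Shallit, Factor Refinement, *Journal of Algorithms* **15** (1993), 199–222.

[3] P. A. Beling, Exact Algorithms for Linear Programming over Algebraic Extensions, *Algorithmica* **31** (2001), 459–478.

[4] J. Blömer, Computing Sums of Radicals in Polynomial Time, *Proceedings of the 32nd IEEE Symposium on Foundations of Computer Science*, 1991.

[5] J. Blömer, A Probabilistic Zero-Test for Expressions Involving Roots of Rational Numbers, *Proceedings of the 6th European Symposium on Algorithms*, 1998.

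[6] Y. Chen and B. Lin, The Constant Inapproximability of the Parameterized Dominating Set Problem, *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.

[7] Z.-Z. Chen and M.-Y. Kao, Reducing Randomness via Irrational Numbers, *SIAM Journal on Computing* **29** (2000), 1247–1256.

[8] T. Combot, Computing Linear Relations Between Polynomial Roots, preprint, 2021.

[9] K. Girstmair, Linear Relations Between Roots of Polynomials, *Acta Arithmetica* **89** (1999), 53–96.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[11] V. Kabanets and R. Impagliazzo, Derandomizing Polynomial Identity Tests Means Proving Circuit Lower Bounds, *Computational Complexity* **13** (2004), 1–46.

[12] R. Kannan, A. K. Lenstra, and L. Lovász, Polynomial Factorization and Nonrandomness of Bits of Algebraic and Some Transcendental Numbers, *Mathematics of Computation* **50** (1988), 235–250.

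[13] Karthik C. S., B. Laekhanukit, and P. Manurangsi, On the Parameterized Complexity of Approximating Dominating Set, *Journal of the ACM* **66** (2019); arXiv:1711.11029.

[14] L. Khachiyan, A Polynomial Algorithm in Linear Programming, *Soviet Mathematics Doklady* **20** (1979), 191–194.

[15] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks, Witness Sets for Families of Binary Vectors, *Journal of Combinatorial Theory, Series A* **73** (1996), 376–380.

[16] H. W. Lenstra, Jr., Algorithms in Algebraic Number Theory, *Bulletin of the AMS* **26** (1992), 211–244.

[17] Y. Li, J. Tang, and C. Fang, Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations, arXiv:2612.15390, 2026.

[18] L. Lovász, *An Algorithmic Theory of Numbers, Graphs and Convexity*, SIAM, Philadelphia, PA, 1986.

[19] A. Meiburg, $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514, 2026.

[20] L. J. Mordell, On the Linear Independence of Algebraic Numbers, *Pacific Journal of Mathematics* **3** (1953), 625–630.

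[21] OpenAI, Strongly Polynomial Linear Programming, preprint, 2026.

[22] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[23] A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences, arXiv:2612.34699, 2026.
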